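# Bounded Cycle Rank Synthesis: A Tight Trade-off between Size and Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether an implementation of a specification in linear-time temporal logic (LTL) can be small and structurally simple at once. Suppose that $\varphi$ is implemented by some Mealy machine, however large, of treewidth or DAG-width $k\ge1$. We prove that $\varphi$ then has an implementation with $2^{2^{O(|\varphi|)}}$ states whose cycle rank, the nesting depth of its loops, is at most $k\cdot2^{O(|\varphi|)}$. The size is the classical worst-case bound of unconstrained synthesis, and the loss in structure is logarithmic in this bound. An exponential loss is necessary: there are specifications of size $O(s)$ with an implementation of treewidth two for which every implementation of DAG-width below $2^s$ has triply exponential size. We also give a synthesis algorithm that achieves our guarantees without being told any bound. It takes doubly exponential time whenever $k$ is at most exponential in $|\varphi|$.

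## 1 Introduction

Reactive synthesis turns a temporal specification into a machine that is correct by construction [17]. Whether anyone can understand this machine is a separate matter [18]. Bounded synthesis [8] addresses it by limiting the number of states. Finkbeiner and Klein [6,7] argued that the shape of the state graph matters too, and additionally limited the number of simple cycles. They asked whether synthesis can deliver implementations that are both small and structurally simple. They showed that the two minima need not be attained by the same machine, and left open how to choose the two bounds.

The general methods control only one of the two qualities. Determinization yields an implementation of doubly exponential size, with no guarantee on its shape [8,13]. Tree automata yield structured programs over a prescribed set of variables, and hence machines of bounded treewidth [2,14]. There, however, the doubly exponential bound applies to the height of the program, so the bound on its size is triply exponential.

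An example shows the conflict. A user walks through an acyclic graph and may at any time ask to step back. The system may answer with any predecessor of the current vertex. A machine that stores the whole walk has the shape of a tree, but is huge. A machine that stores only the current vertex is small, but may be tangled. How much structure must be given up to stay within the classical size bound?

In this paper, we determine the answer for LTL: a factor of $2^{\Theta(|\varphi|)}$. Our hypothesis is that some implementation has a small *cop number*. This holds if it has few cycles, or small treewidth, DAG-width, Kelly-width or directed pathwidth. Our conclusion bounds the *cycle rank* [3], which in turn bounds the last three measures.

> If a universal co-Büchi automaton with $n$ states accepts a Mealy machine of cop number $k$, then it accepts one with at most $(2n)^{4n}$ states and cycle rank at most $k(2n\log(2n)+1)$.

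The size has the same order $2^{O(n\log n)}$ as the bound from determinization. No such statement holds for individual graphs, where the cycle rank is unbounded already at treewidth one. For specifications, it follows that a single small machine approximates the optimal DAG-width, Kelly-width, directed pathwidth and cycle rank simultaneously. We show that the factor $O(n\log n)$ cannot be lowered below $\Omega(n/\log n)$. For LTL, insisting on a subexponential factor can force triply exponential size.

The theorem also fixes the state bound in advance, so that only the structural bound has to be searched. This leads to an algorithm whose only input is the specification. A variant of it finds the exact minimum of the cycle rank.

Our proof draws on several earlier ideas. Balanced separators bound the cycle rank of a graph by its width times the logarithm of its size [11]. This alone does not help, since the given machine may be arbitrarily large. We balance the *order types* of its bounded synthesis annotation instead, and redirect transitions between states of the same type. These types resemble the tight rankings of Büchi complementation [9]. Redirection can destroy liveness. We restore it by a checking phase in the spirit of the breakpoint construction [15], designed so that its components are again subgraphs of the given machine. The resulting recursion is reminiscent of Parys's algorithm for parity games [16].

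## 2 Preliminaries

Graphs are finite and directed, self-loops count as cycles, and logarithms are binary. A *component* is a strongly connected component. It is a *sink* if no edge leaves it.

Let $\Sigma=2^{\mathcal I\cup\mathcal O}$ for input signals $\mathcal I$ and output signals $\mathcal O$. A *Mealy machine* $\mathcal M$ has a finite set $T$ of states, an initial state $t_I$, transitions $\delta\colon T\times2^{\mathcal I}\to T$ and outputs $\lambda\colon T\times2^{\mathcal I}\to2^{\mathcal O}$. Its state graph has the edges $t\to\delta(t,\nu)$. We write $|\mathcal M|=|T|$.

A *universal co-Büchi automaton* $\mathcal A=(\Sigma,Q,q_I,\Delta,R)$ accepts a word if every infinite run on it visits $R$ finitely often. We write $n=|Q|$. The machine $\mathcal M$ *implements* $\mathcal A$ if all words that it produces are accepted. Every LTL formula $\varphi$ has an equivalent automaton with $n=2^{O(|\varphi|)}$ [13].

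An *annotation* of $\mathcal M$ assigns to each state $t$ a partial function $\rho_t\colon Q\rightharpoonup\mathbb N$ such that $\rho_{t_I}(q_I)$ is defined and the following holds.

**(A)** If $\rho_t(q)$ is defined, $t'=\delta(t,\nu)$ and $(q,\nu\cup\lambda(t,\nu),q')\in\Delta$, then $\rho_{t'}(q')$ is defined and $\rho_{t'}(q')\le\rho_t(q)$. The inequality is strict if $q\in R$.

A machine implements $\mathcal A$ iff it has an annotation, and then it has one with values at most $n|\mathcal M|$ [8]. Indeed, for each reachable vertex $(t,q)$ of the product of $\mathcal M$ and $\mathcal A$, one can take the largest number of rejecting vertices on a path from $(t,q)$.

The *cycle rank* $\mathrm{cr}(G)$ is $0$ if $G$ is acyclic. It is $1+\min_v\mathrm{cr}(G-v)$ if $G$ is strongly connected and has an edge. Otherwise it is the maximum over the components of $G$. It satisfies $\mathrm{cr}(G)\le|X|+\mathrm{cr}(G-X)$ for every vertex set $X$. In particular, it is at most the number of simple cycles.

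The *cops and robber game* [1] with $k$ cops has positions $(X,v)$, where $|X|\le k$ and $v\notin X$. It starts in a position $(\emptyset,v)$ chosen by the robber. In each round, the cops announce a set $X'$ of at most $k$ vertices. The robber then moves along a possibly empty directed path in $G-(X\cap X')$ to a vertex $v'\notin X'$, and play continues from $(X',v')$. The cops win if he cannot do so. The *cop number* $\mathrm{cn}(G)$ is the least $k$ for which the cops can force a win. Their strategy need not be monotone.

Neither $\mathrm{cr}$ nor $\mathrm{cn}$ increases when passing to a subgraph. We use two known facts [1,10,11,12]. First, $\mathrm{cn}(G)$ is at most one plus the treewidth of the underlying undirected graph. Second, if $\mu$ is the DAG-width, the Kelly-width, one plus the directed pathwidth, or one plus the cycle rank, then

$$\tfrac12\,\mathrm{cn}(G)\ \le\ \mu(G)\ \le\ \mathrm{cr}(G)+1. \tag{1}$$

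The factor $\frac12$ is needed only for the Kelly-width.

## 3 Bounds on size and cycle rank

We first transform an arbitrary implementation of small cop number into a small implementation of small cycle rank. We then show that the loss incurred by this transformation is necessary.

### 3.1 Upper bounds

Let $G$ be a graph with colored vertices. A *selection* consists of a set $X$ of vertices with distinct colors, its *head*, and nonempty strongly connected vertex sets $C_1,\dots,C_p$, its *pieces*, such that

- the color sets of $X,C_1,\dots,C_p$ partition the colors of $G$, and
- every edge that leaves $C_i$ ends in a vertex whose color occurs in $X\cup C_1\cup\dots\cup C_{i-1}$.

A selection represents every color, but may omit most vertices.

**Lemma 1.** *Let $G$ be a graph whose vertices carry $m\ge1$ colors.*

*(a) $G$ has a selection with an empty head.*

*(b) If $\mathrm{cn}(G)\le k$, then $G$ has a selection with $|X|\le k$ in which every piece has at most $m/2$ colors.*

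*Proof.* Both parts use the same procedure. Start with a set $X$ and call its colors *used*. While the set $W$ of vertices with unused colors is nonempty, choose a sink component of $G[W]$ as the next piece, and declare its colors used. An edge that leaves this piece also leaves $W$, as required. Finally, keep only one vertex of each color in $X$. Starting with $X=\emptyset$ proves (a).

For (b), call a position $(X,v)$ *heavy* if the vertices reachable from $v$ in $G-X$ carry more than $m/2$ colors. Let $Z(X)$ be the set of all $v\notin X$ for which $(X,v)$ is not heavy. We claim that $X\cup Z(X)$ carries more than $m/2$ colors for some $X$ with $|X|\le k$.

If no position $(\emptyset,v)$ is heavy, take $X=\emptyset$. Otherwise, choose a heavy position $(X_0,v)$ from which $k$ cops can force a win in the fewest rounds. Let $X$ be their first move in a fastest strategy. Every vertex $u\notin X$ reachable from $v$ in $G-X_0$ is a legal answer. The cops win faster from $(X,u)$, so $u\in Z(X)$. Since $(X_0,v)$ is heavy, the claim follows.

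Run the procedure from this $X$. The set $W$ avoids $X$, and $Z(X)$ is closed under successors in $G-X$. As long as $W$ meets $Z(X)$, we can therefore choose the next piece inside $Z(X)$. Such a piece has at most $m/2$ colors. Afterwards, all colors of $X\cup Z(X)$ are used, and fewer than $m/2$ colors remain. ∎

Now fix an implementation $\mathcal M$ of $\mathcal A$ with an annotation $\rho$. Let $\theta=(\theta_1,\dots,\theta_d)$ be a tuple of natural numbers. The *$\theta$-profile* of a state $t$ records

- the domain of $\rho_t$,
- the outcome ($<$, $=$ or $>$) of each comparison between $\rho_t(q)$ and $\rho_t(q')$, and
- the outcome of each comparison between $\rho_t(q)$ and $\theta_j$.

It does not record the numbers themselves. Profiles for different tuples of the same length can therefore be equal. For the empty tuple, there are at most $(n+1)^n$ profiles. We write $\theta x$ for $\theta$ extended by the number $x$.

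A *fragment* is a Mealy machine without an initial state whose transition function may be partial. We consider fragments in which each state $u$ has an *origin* $o(u)\in T$.

A *step* $(u,q)\to(u',q')$ consists of a transition of the fragment from $u$ to $u'$ and a transition of $\mathcal A$ from $q$ to $q'$ on the letter that it produces. The *value* of $(u,q)$ is $\rho_{o(u)}(q)$, if this is defined. A *thread* is an infinite sequence of consecutive steps whose first pair has a value. It is *accepting* if it visits $R$ finitely often.

For $C\subseteq T$, a *replacement of $(C,\theta)$* is a fragment with origins in $C$ that satisfies three conditions.

- **(R1)** Each state $u$ has the same outputs as $o(u)$. Its $\nu$-transition is defined iff $t'=\delta(o(u),\nu)$ lies in $C$. It then leads to a state whose origin has the same $\theta$-profile as $t'$.
- **(R2)** Every $\theta$-profile of a state of $C$ is the $\theta$-profile of some origin.
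- **(R3)** Every thread is accepting.

Values may increase along the steps of a fragment. They cannot, however, move upwards across an entry of $\theta$.

**Lemma 2.** *Assume (R1). If $(u,q)\to(u',q')$ is a step and $(u,q)$ has the value $y$, then $(u',q')$ has a value $y'$, and $\mathrm{sgn}(y'-\theta_j)\le\mathrm{sgn}(y-\theta_j)$ for all $j$. A thread whose value is infinitely often an entry of $\theta$ is accepting.*

*Proof.* Let $\nu$ be the input of the step and $t'=\delta(o(u),\nu)$. By (A), the number $z=\rho_{t'}(q')$ is defined and at most $y$. By (R1), $y'$ is defined and compares with each $\theta_j$ as $z$ does. This proves the first statement.

If the value of a thread equals $\theta_j$ infinitely often, then by the first statement it eventually stays $\theta_j$. From then on, $z=y$ in every step, so $q\notin R$ by (A). ∎

The next lemma is the core of the proof. Each recursive call either halves the number of profiles or adds to $\theta$ a value that occurs at every state under consideration. The latter can happen only $n$ times.

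**Lemma 3.** *Let $\mathrm{cn}(\mathcal M)\le k$ and $\emptyset\ne C\subseteq T$. Let $\theta$ consist of $d$ distinct numbers, each of which is a value of $\rho_t$ for every $t\in C$. Let $m$ be the number of $\theta$-profiles in $C$, and put*
$$h=1+\log m+(n-d)\log(2n).$$
*Then $(C,\theta)$ has a replacement with cycle rank at most $kh$ and at most $m\,2^h\,n^{n-d}$ states.*

*Proof.* We have $d\le n$, and hence $h\ge1$. We use induction on $\lfloor h\rfloor$.

*The main part.* Color the subgraph induced by $C$ with $\theta$-profiles. Lemma 1(b) gives a head $X$ and pieces $C_i$ with $m_i\le m/2$ profiles, where $|X|\le k$ and $|X|+\sum_i m_i=m$. The parameter of $(C_i,\theta)$ is at most $h-1$. Let $K_i$ be its replacement.

*The checking part.* For $t\in C$ and $x\in\mathbb N\cup\{\infty\}$, let $\mathrm{next}(t,x)$ be the largest value of $\rho_t$ that is at most $x$ and is not an entry of $\theta$, if there is one.

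Define a graph $F$ whose vertices are the pairs $(t,x)$, where $t\in C$ and $x$ is a value of $\rho_t$ outside $\theta$. For each edge $t\to t'$ within $C$, it has the edge
$$(t,x)\to(t',\mathrm{next}(t',x)),$$
provided that the right-hand side is defined. Color $(t,x)$ with the $\theta x$-profile of $t$. This color is determined by the $\theta$-profile of $t$ and a state $q$ with $\rho_t(q)=x$. So $F$ has at most $mn$ colors.

Take a selection of $F$ with an empty head, by Lemma 1(a). If $F$ is empty, there are no pieces. The second coordinate never increases along an edge, so each piece has the form $D_j\times\{x_j\}$. Let $m'_j$ be its number of colors. Then $\sum_j m'_j\le mn$. The pair $(D_j,\theta x_j)$ satisfies the hypothesis of the lemma, with parameter at most
$$1+\log(mn)+(n-d-1)\log(2n)=h-1.$$
Let $L_j$ be its replacement.

*Assembly.* Let $K$ be the disjoint union of $X$, all $K_i$ and all $L_j$. Each state of $X$ is its own origin and keeps its outputs. We add the missing transitions. Let $u$ be a state and $\nu$ an input such that $t'=\delta(o(u),\nu)$ lies in $C$, but the $\nu$-transition of $u$ is not yet defined. Put $x=\infty$ if $u\in X$, and $x=x_j$ if $u\in L_j$.

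1. Suppose that $u\in K_i$. Then $t'\notin C_i$, so the $\theta$-profile of $t'$ occurs in $X$ or in some $C_{i'}$ with $i'<i$. Lead the transition to a state of $X$ or $K_{i'}$ whose origin has this profile.
2. Suppose that $u\in X$ or $u\in L_j$, and that $x'=\mathrm{next}(t',x)$ exists. The color of $(t',x')$ occurs in some piece $D_{j'}\times\{x_{j'}\}$. Lead the transition to a state of $L_{j'}$ whose origin has this color as its $\theta x_{j'}$-profile. If $u\in L_j$, then $t'\notin D_j$, and hence $j'<j$.
3. Suppose that $u\in X$ or $u\in L_j$, and that $\mathrm{next}(t',x)$ does not exist. Lead the transition to a state of $X$ or of some $K_i$ whose origin has the $\theta$-profile of $t'$.

The targets exist by the selection properties and by (R2) for the $K_i$ and $L_j$. Equality of extended profiles implies equality of $\theta$-profiles, so $K$ satisfies (R1). It satisfies (R2) because $X$ and the $C_i$ contain all colors.

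In $K-X$, a new transition leads from $K_i$ to an earlier $K_{i'}$, or from $L_j$ to an earlier $L_{j'}$, or from some $L_j$ to some $K_i$. Thus no new transition lies on a cycle of $K-X$.

*Acceptance.* A thread that visits $X$ finitely often ends with a thread of some $K_i$ or $L_j$, and is accepting. Suppose that a non-accepting thread visits $X$ infinitely often. By Lemma 2, its values eventually avoid $\theta$. Consider a visit to $X$ after this point. We show that at all later times the thread is in some $L_j$ and has a value at most $x_j$. It then never returns to $X$, a contradiction.

Let $(u,q)\to(u',q')$ be a step with values $y$ and $y'$, where $u\in X$ or $u\in L_j$. Let $x$ and $t'$ be as above, and assume $y\le x$. This assumption holds at the visit to $X$.

If the step uses a transition of $L_j$, then $y'\le x_j$ by Lemma 2, applied to $L_j$ and $\theta x_j$.

Otherwise, put $z=\rho_{t'}(q')$. By (A), $z\le y\le x$. Since $y'$ is not an entry of $\theta$, neither is $z$, by (R1). Hence $x'=\mathrm{next}(t',x)$ exists and $z\le x'$. The transition was therefore added in Case 2. So $u'\in L_{j'}$, and the $\theta x_{j'}$-profile of $o(u')$ equals the $\theta x'$-profile of $t'$. This gives $y'\le x_{j'}$, which completes the proof of (R3).

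*Bounds.* We have $\mathrm{cr}(K)\le|X|+\mathrm{cr}(K-X)\le k+k(h-1)$. The number of states is at most
$$|X|+\sum_i m_i\,2^{h-1}n^{n-d}+\sum_j m'_j\,2^{h-1}n^{n-d-1}\ \le\ m\,2^h\,n^{n-d}.\qquad∎$$

Applying the lemma to the whole machine gives our main result.

**Theorem 1.** *If a universal co-Büchi automaton with $n$ states has an implementation of cop number at most $k$, then it has an implementation with at most $(2n)^{4n}$ states and cycle rank at most $k(2n\log(2n)+1)$.*

*Proof.* Apply Lemma 3 with $C=T$ and the empty tuple. By (R1), all transitions of the replacement are defined. By (R2), we can choose an initial state whose origin has the profile of $t_I$. Every infinite run of $\mathcal A$ on a word of this machine gives a thread, so the machine implements $\mathcal A$ by (R3).

From $m\le(2n)^n$ we get $h\le1+2n\log(2n)$. The number of states is at most $(2n)^n\cdot2(2n)^{2n}\cdot n^n\le(2n)^{4n}$. ∎

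**Corollary 1.** *Every realizable LTL formula $\varphi$ has an implementation $\mathcal M^*$ with $2^{2^{O(|\varphi|)}}$ states such that*
$$\mathrm{cr}(\mathcal M^*)\le2^{O(|\varphi|)}\cdot\mathrm{cn}(\mathcal M)\qquad\text{and}\qquad\mu(\mathcal M^*)\le2^{O(|\varphi|)}\cdot\mu(\mathcal M)$$
*for every implementation $\mathcal M$ of $\varphi$ and each of the four measures $\mu$ in (1).*

*Proof.* Apply Theorem 1 to an implementation of least cop number, and use (1). ∎

### 3.2 Lower bounds

We return to the example from the introduction. Fix $N\ge2$. The acyclic graph $H_w$ has as vertices the sequences
$$j_1a_1\dots j_{i-1}a_{i-1}j_i\qquad(1\le i\le w)$$
of counters $j_h\in\{0,\dots,N-1\}$ and branches $a_h\in\{1,2,3\}$. It has two kinds of edges.

- *Enter branch $a$:* if $i<w$, append $a\,0$.
- *Advance counter $h$:* if $h\le i$ and $j_h<N-1$, increment $j_h$ and delete everything after it.

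*Layer $j$* consists of the vertices with $j_1=j$. Let $H_{w,j}$ be the subgraph induced by the layers $j,\dots,N-1$. Its only source is the vertex $j$, and $H_{w,0}=H_w$.

An *undo graph* for $H_{w,j}$ is a nonempty graph labeled with vertices of $H_{w,j}$ such that, for each vertex $v$ with label $p$,

- every successor of $p$ labels a successor of $v$, and
- unless $p$ is the source, some predecessor of $p$ labels a successor of $v$.

**Lemma 4.** *Every undo graph $G$ for $H_{w,j}$ has $\mathrm{cn}(G)\ge w$ or at least $2^{N-1-j}$ vertices.*

*Proof.* We use induction on $w$ and, for fixed $w$, downward induction on $j$. The cases $w=1$ and $j=N-1$ are trivial. Otherwise, let $G'$ be the subgraph induced by the vertices with labels in layers above $j$. It is nonempty, and each of its sink components is an undo graph for $H_{w,j+1}$. If there are two such components, the claim follows by induction.

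So suppose that $G'$ has a single sink component $C$. Then $C$ is reachable within $G'$ from every vertex of $G'$. Let $B_a$ be the set of vertices whose labels start with $j\,a$. Starting in $C$, follow edges to predecessor labels until a vertex $r$ with label $j$ is reached. Once this path enters some $B_a$, it stays there until it reaches $r$. We may therefore assume that it avoids $B_1$ and $B_2$.

For $a\in\{1,2\}$, let $G_a$ be the subgraph induced by the vertices of $B_a$ that are reachable from $r$ within $B_a\cup\{r\}$. After removing the prefix $j\,a$ from its labels, $G_a$ is an undo graph for $H_{w-1}$. If it has at least $2^{N-1}$ vertices, we are done. By induction, we may thus assume that the robber can evade $w-2$ cops in both $G_1$ and $G_2$.

Every vertex of $G_1$ has a successor with label $j+1$. From there, via $C$ and $r$, every vertex of $G_2$ can be reached without touching $G_1$. The same holds with $G_1$ and $G_2$ exchanged.

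The robber now evades $w-1$ cops in $G$. He follows his strategy in one $G_a$ as long as at most $w-2$ of the announced cops are in it. If all $w-1$ are announced there, he runs to the other subgraph, which contains no cop, and starts his strategy afresh. Hence $\mathrm{cn}(G)\ge w$. ∎

It remains to describe $H_w$ by a short specification.

**Theorem 2.** *(a) For all $w,\ell\ge2$, there is a universal co-Büchi automaton with $O(w\ell)$ states that has an implementation of treewidth at most two, and for which every implementation of cop number below $w$ has at least $2^{2^\ell-1}$ states.*

*(b) For every $s\ge1$, there is an LTL formula of size $O(s)$ with the same two properties for $w=\ell=2^s$.*

*Proof.* Let $N=2^\ell$. We encode a vertex of $H_w$ by $w$ segments of $\ell$ letters each, over a fixed alphabet. Segment $h$ contains the bits of $j_h$, each paired with $a_h$, or with a special symbol if $j_h$ is the last counter. Unused segments are blank.

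*The protocol.* Time is divided into blocks of $w\ell$ steps. The first input of a block gives a command: enter a branch, advance a counter, undo, or stay. During the block, the machine writes on two tracks the codes of the current vertex $p$ and the next vertex $p'$. For undo, $p'$ may be any predecessor of $p$. For stay and for inapplicable commands, $p'=p$. In the first block, $p=0$. The *copy condition* requires each later block to start from the vertex $p'$ of the preceding block.

The machine also outputs the kind of the command and three flags. They mark the start of a block, the start of a segment, and the segment of the counter to be advanced. Given this information, a deterministic finite automaton independent of $w$ and $\ell$ can check that both tracks are valid codes and are related as required. This is because format checks, copying, blanking and binary increment define regular languages of pairs of letters. For undo, exchange the tracks and quantify existentially over the applicable forward commands.

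We require the machine to output the run of this automaton as well. Then the flags and the copy condition are the only requirements whose description grows with $w$ and $\ell$.

*The automaton.* Each flag is checked by counting at most $w\ell$ steps. For the copy condition, the automaton branches universally at each step, remembers the letter on the second track, and compares it with the first track $w\ell$ steps later. Violations lead to a rejecting sink. This takes $O(w\ell)$ states.

*The formula.* The machine additionally outputs a $2s$-bit step counter $x_1,\dots,x_{2s}$, and holds the $s$-bit index from the command throughout each block. These signals and the three flags are specified by formulas of size $O(s)$.

For the copy condition, we use the familiar device of a challenge by the environment. Add inputs $c,y_1,\dots,y_{2s}$ and put
$$\mathit{once}=\neg c\ \mathsf U\ (c\wedge\mathsf X\,\mathsf G\,\neg c),\qquad \mathit{hit}=\mathsf F c\wedge\bigwedge_i\big(x_i\leftrightarrow\mathsf F(c\wedge y_i)\big).$$
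We require
$$\mathit{once}\ \to\ \mathsf G\bigwedge_\gamma\Big(\mathit{hit}\wedge\mathit{second}_\gamma\ \to\ \mathsf X\big(\neg\mathit{hit}\ \mathsf W\ (\mathit{hit}\wedge\mathit{first}_\gamma)\big)\Big),$$
where $\mathsf W$ is weak until, and $\mathit{first}_\gamma$ and $\mathit{second}_\gamma$ say that the respective track shows the letter $\gamma$.

If $c$ occurs exactly once, then $\mathit{hit}$ holds at those steps up to this occurrence whose counter equals the challenged address. So the copy condition implies the formula. Conversely, suppose that the copy condition fails on an input without $c$. Raising $c$ once after the failure, with its address, violates the formula. Every implementation therefore follows the protocol on all inputs without $c$.

*An implementation of treewidth two.* Take one state for each path of $H_w$ that starts at $0$. For each such state and each command, add a directed path of $w\ell$ transitions that outputs the block. It leads to the state for the extended, shortened or unchanged path of $H_w$. The underlying graph arises from a tree by replacing edges with parallel paths and attaching cycles at single vertices. Its treewidth is at most two.

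*The lower bound.* Let $\mathcal M$ be any implementation. Keep $c$ false, and use a fixed input letter at all steps except the first of each block. Let $B$ be the set of states that then occur at the start of a block. Each of them determines the current vertex, since it outputs the code of this vertex next. Label it accordingly, and join $t$ to $t'$ if some command leads from $t$ to $t'$ in one block. This gives an undo graph $G$ for $H_w$ with at most $|\mathcal M|$ vertices.

It suffices by Lemma 4 to show $\mathrm{cn}(G)\le\mathrm{cn}(\mathcal M)$. Because of the block flag, a state that occurs inside a block is not in $B$, and it determines the state of $B$ in which its block ends. Let $f$ map it to this state, and let $f$ be the identity on $B$.

A robber in $\mathcal M$ can answer an announcement $X'$ as he would answer $f(X')$ in $G$, ignoring cops outside the domain of $f$. If his path in $G$ avoids $f(X)\cap f(X')$ and ends outside $f(X')$, then the corresponding path in $\mathcal M$ avoids $X\cap X'$ and ends outside $X'$. ∎

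Part (b) gives specifications with $k\le3$ for which every implementation of DAG-width below $2^s$, or of cycle rank below $2^s-1$, has at least $2^{2^{2^s}-1}$ states. The factor in Corollary 1 can therefore not be replaced by $2^{o(|\varphi|)}$. This remains true if DAG-width is used on both sides.

In part (a), take $\ell=\lceil2\log w\rceil$. Then $n=O(w\log w)$, and the lower bound $2^{w^2-1}$ eventually exceeds any bound of the form $2^{O(n\log n)}$. So the factor $O(n\log n)$ in Theorem 1 cannot be lowered below $\Omega(n/\log n)$.

## 4 Bounding the Cycle Rank

Theorem 1 starts from a given implementation. We now show how to find a suitable machine from the specification alone. We first bound the size needed to preserve the cycle rank exactly, and then present the search.

### 4.1 Preserving the cycle rank

If no loss is allowed, we obtain a size bound that depends on the cycle rank.

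**Lemma 5.** *If $\mathcal A$ has an implementation $\mathcal M$ of cycle rank at most $r$, then it has one of cycle rank at most $r$ with at most $(2m_r)^{r+1}$ states, where $m_r=(n+1)^n(2rn+1)^n$.*

*Proof.* Annotate $\mathcal M$. For a fixed tuple with at most $rn$ entries, there are at most $m_r$ profiles. We prove the following by induction on $e\le r$. If $C$ induces a subgraph of cycle rank at most $e$ and $\theta$ has at most $(r-e)n$ entries, then $(C,\theta)$ has a replacement of cycle rank at most $e$ with at most $(2m_r)^{e+1}$ states. The lemma then follows as in Theorem 1.

Color $C$ with $\theta$-profiles and take a selection with an empty head. It has at most $m_r$ pieces. If a piece $C_i$ contains a cycle, choose $v_i\in C_i$ such that $C_i-v_i$ has cycle rank below $e$. Otherwise, let $v_i$ be its only vertex. Let $\theta^i$ extend $\theta$ by the values of $\rho_{v_i}$. Let $K_i$ be the replacement of $(C_i-v_i,\theta^i)$ given by induction, or the empty fragment if $C_i=\{v_i\}$.

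Form the union of all $K_i$ and all $v_i$. Consider a missing transition of $K_i\cup\{v_i\}$ whose target $t'$ in $\mathcal M$ lies in $C$.

- If $t'=v_i$, lead it to $v_i$.
- If $t'\in C_i-v_i$, lead it to a state of $K_i$ with the same $\theta^i$-profile.
- Otherwise, lead it to a state with the same $\theta$-profile in some $K_{i'}\cup\{v_{i'}\}$ with $i'<i$.

This establishes (R1), (R2) and the bound on the cycle rank. There are at most $m_r(1+(2m_r)^e)\le(2m_r)^{e+1}$ states.

Every thread eventually stays in one set $K_i\cup\{v_i\}$, which satisfies (R1) for $(C_i,\theta^i)$. If it visits $v_i$ infinitely often, it is accepting by Lemma 2. Otherwise it ends with a thread of $K_i$. Hence (R3) holds. ∎

### 4.2 The algorithm

We work on the safety game that underlies bounded synthesis [5,8]. Fix a number $b$. A *label* is a partial function $Q\rightharpoonup\{0,\dots,b\}$, so there are $P=(b+2)^n$ labels. A label is *initial* if it is defined on $q_I$.

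A *move* from a label $p$ chooses, for each input, an output and a label $p'$ such that (A) holds with $p$ and $p'$ in place of $\rho_t$ and $\rho_{t'}$. Let $\mathrm{pre}(U)$ be the set of labels that have a move with all targets in $U$. A set of labels that contains an initial label, together with a move into the set for each member, is an annotated implementation.

**Algorithm 1.** For $r\ge0$ and a set $W$ of labels, $\mathrm{Win}(r,W)$ proceeds as follows.

1. For each label $p\notin W$, put $U_p=W$ if $r=0$, and $U_p=\mathrm{Win}(r-1,W\cup\{p\})$ otherwise.
2. If no such $p$ lies in $\mathrm{pre}(U_p)$, return $W$ and the recorded moves.
3. Otherwise, choose one that does. Record a move from $p$ into $U_p$, together with the moves returned for $U_p$. Set $W:=U_p\cup\{p\}$ and go to Step 1.

**Lemma 6.** *Let $W^*=\mathrm{Win}(r,W)$.*

*(a) Each label of $W^*\setminus W$ has a recorded move into $W^*$. The graph of these moves on $W^*\setminus W$ has cycle rank at most $r$.*

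*(b) Let $\mathcal M$ have an annotation with values at most $b$, and let $S\subseteq T$ induce a subgraph of cycle rank at most $r$. If every transition that leaves $S$ leads to a state $t$ with $\rho_t\in W$, then $\rho_t\in W^*$ for all $t\in S$.*

*Proof.* Both parts follow by induction on $r$.

(a) The moves recorded in one execution of Step 3 lead only to labels added in that execution or present before it. Every cycle thus lies within the labels added in a single execution. For $r=0$, this is one label without a self-loop. For $r>0$, deleting $p$ leaves cycle rank at most $r-1$.

(b) Suppose that $S'=\{t\in S\mid\rho_t\notin W^*\}$ is nonempty. Let $C$ be a sink component of the subgraph induced by $S'$. All transitions that leave $C$ lead to states with labels in $W^*$.

If $C$ is a single state $t$ without a self-loop, then $p=\rho_t$ lies in $\mathrm{pre}(W^*)$. Otherwise $r>0$, and $C-t$ has cycle rank at most $r-1$ for some $t\in C$. Put $p=\rho_t$. By induction, $\mathrm{Win}(r-1,W^*\cup\{p\})$ contains the labels of $C-t$, and hence those of all successors of $t$. In both cases $p\in\mathrm{pre}(U_p)$, so the algorithm would not have returned $W^*$. ∎

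Each call makes at most $P(P+1)$ recursive calls. The running time of $\mathrm{Win}(r,\emptyset)$ is therefore $|\Sigma|\cdot P^{O(r+1)}$.

**Theorem 3.** *There is an algorithm that, given only $\mathcal A$, decides in time $|\Sigma|\cdot2^{\mathrm{poly}(n)}$ whether $\mathcal A$ has an implementation. If so, let $k$ be the least cop number of an implementation. In time $|\Sigma|\cdot2^{\mathrm{poly}(k,n)}$, the algorithm then computes*

*(a) an implementation with $2^{O(n^2\log(2n))}$ states and cycle rank at most $k(2n\log(2n)+1)$, and*

*(b) an implementation with $2^{\mathrm{poly}(k,n)}$ states whose cycle rank is minimal among all implementations.*

*Proof.* Let $b=n(2n)^{4n}$. If $\mathcal A$ has an implementation, then the machine of Theorem 1 has an annotation with values at most $b$. So an implementation exists iff the greatest fixed point of $\mathrm{pre}$ contains an initial label.

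For (a), compute $\mathrm{Win}(r,\emptyset)$ for $r=0,1,\dots$ until the result contains an initial label. By Lemma 6(b) with $S=T$, this happens for some $r\le k(2n\log(2n)+1)$. By Lemma 6(a), the result is an implementation with at most $P$ states and cycle rank at most $r$.

For (b), use $b=n(2m_r)^{r+1}$ in round $r$. By Lemmas 5 and 6, round $r$ succeeds iff some implementation has cycle rank at most $r$. The first successful round thus attains the minimum, which is at most $k(2n\log(2n)+1)$ by Theorem 1. In both searches, $r$ and $\log P$ are polynomial in $k$ and $n$. ∎

For an LTL formula $\varphi$, the machine in (a) always has doubly exponential size. If some implementation has cop number $2^{O(|\varphi|)}$, then the machine in (b) and the running time are doubly exponential as well. This matches the complexity of unconstrained LTL synthesis [17,19].

## 5 Conclusions

We have determined the worst-case price of asking for small size and simple structure together. Within the classical doubly exponential size bound, one implementation of an LTL formula approximates the optimal cycle rank, DAG-width, Kelly-width and directed pathwidth up to a singly exponential factor. For DAG-width, a subexponential factor can cost a third exponential in size.

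The size guarantee is the worst-case bound for the specification, and is not relative to its smallest implementation. The construction also bounds neither the undirected treewidth nor the number of simple cycles of its result in terms of their optima.

Two questions remain. The best factor in Theorem 1 lies between $\Omega(n/\log n)$ and $O(n\log n)$. We also do not know whether the machine of Theorem 3(a) can be found in doubly exponential time for all values of $k$. The algorithm has not been implemented, and symbolic representations of label sets [4,5] would be a natural starting point.

## References

1. Berwanger, D., Dawar, A., Hunter, P., Kreutzer, S., Obdržálek, J.: The DAG-width of directed graphs. J. Comb. Theory B 102(4) (2012)
2. Brütsch, B.: Synthesizing structured reactive programs via deterministic tree automata. arXiv:1303.0797 (2013)
3. Eggan, L.C.: Transition graphs and the star-height of regular events. Michigan Math. J. 10(4) (1963)
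4. Ehlers, R.: Symbolic bounded synthesis. In: CAV (2010)
5. Filiot, E., Jin, N., Raskin, J.-F.: Antichains and compositional algorithms for LTL synthesis. Formal Methods Syst. Des. 39(3) (2011)
6. Finkbeiner, B., Klein, F.: Bounded cycle synthesis. In: CAV (2016). arXiv:1605.01511
7. Finkbeiner, B., Klein, F.: Reactive synthesis: towards output-sensitive algorithms. arXiv:1803.10104 (2018)
8. Finkbeiner, B., Schewe, S.: Bounded synthesis. STTT 15(5–6) (2013)
9. Friedgut, E., Kupferman, O., Vardi, M.Y.: Büchi complementation made tighter. Int. J. Found. Comput. Sci. 17(4) (2006)
10. Ganian, R., Hliněný, P., Kneis, J., Langer, A., Obdržálek, J., Rossmanith, P.: Digraph width measures in parameterized algorithmics. Discrete Appl. Math. 168 (2014)
11. Gruber, H.: Digraph complexity measures and applications in formal language theory. Discrete Math. Theor. Comput. Sci. 14(2) (2012)
12. Hunter, P., Kreutzer, S.: Digraph measures: Kelly decompositions, games, and orderings. Theor. Comput. Sci. 399(3) (2008)
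13. Kupferman, O., Vardi, M.Y.: Safraless decision procedures. In: FOCS (2005)
14. Madhusudan, P.: Synthesizing reactive programs. In: CSL (2011)
15. Miyano, S., Hayashi, T.: Alternating finite automata on ω-words. Theor. Comput. Sci. 32 (1984)
16. Parys, P.: Parity games: Zielonka's algorithm in quasi-polynomial time. In: MFCS (2019)
17. Pnueli, A., Rosner, R.: On the synthesis of a reactive module. In: POPL (1989)
18. Randour, M.: Simplicity lies in the eye of the beholder: a strategic perspective on controllers in reactive synthesis. arXiv:2509.04129 (2025)
19. Rosner, R.: Modular Synthesis of Reactive Systems. Ph.D. thesis, Weizmann Institute of Science (1992)
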